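# Load-Independent NPG for Switched Networks: The Role of the Fallback Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

Analyses of Natural Policy Gradient (NPG) on countable state spaces often require every policy to be stable. In queueing models this can be arranged by a soft threshold: the learner's action is executed with probability about $L/\|q\|$, and MaxWeight acts otherwise. We ask what this costs as the load approaches capacity, and whether MaxWeight is the right policy to fall back on. For single-hop switched networks at distance $\epsilon$ from capacity, we show that it is not. If $L=o(1/\epsilon)$, no learned policy improves on MaxWeight to leading order, and in a three-queue switch every policy is asymptotically at least a factor $4/3$ from optimal. In contrast, a fallback that ignores the queues loses only a fraction $\widetilde O(L^{-1/2})$, uniformly in heavy traffic. With this fallback, NPG comes within a factor $1+\delta$ of the unrestricted optimum in a number of iterations that does not depend on the load. With a discounted critic, this number is polynomial in the number of queues, $1/\delta$ and a condition number of the network. The main tools are policy-independent bounds on the increments of the solution to Poisson's equation, and a controller that tracks the optimum while acting in only an $O(\epsilon)$ fraction of the time slots.

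## 1 Introduction

A learned scheduler can destabilize a queueing network. It is therefore often paired with a known stabilizing policy, which we call the *fallback*. Two versions appear in the literature:

(a) **Hard thresholds.** The fallback takes over once the queues exceed a given level [4, 5, 6].

(b) **Soft thresholds.** Murthy, Grosof, Maguluri and Srikant [1] execute the learner's action with probability $\min\{1,L/\|q\|\}$ and use MaxWeight otherwise. (Their parameter $\lambda$ is $1/L$.) All policies then satisfy one drift inequality, which underlies their regret bound for NPG.

The resulting loss is described as small in [1], but is not quantified. Heavy traffic, where the spare capacity $\epsilon$ is small, raises two difficulties:

(i) The queues are of order $1/\epsilon$, so the learner acts in a vanishing fraction of the slots.

(ii) The regret bound in [1] involves a minorization probability $p_B\le 1/|B|$ on a set $B$ with $\Omega(\epsilon^{-n})$ states, where $n$ is the number of queues. It certifies a fixed relative accuracy only after $\Omega(\epsilon^{-4n})$ iterations.

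We show that the choice of fallback decides the first issue, and that the right choice also removes the second. Our contributions are the following:

1. **Limitation of the MaxWeight fallback.** If $L=o(1/\epsilon)$, no policy improves on MaxWeight to leading order. The loss relative to the optimum can be a constant factor, however large a fixed $L$ is.

2. **Algorithmic contribution.** We replace MaxWeight by a static randomized schedule. This policy is poor on its own, but as a fallback it costs a relative loss of only $\widetilde O(L^{-1/2})$. No resource pooling condition is needed.

3. **Theoretical contribution.** For the static fallback, we bound the increments of the solution to Poisson's equation uniformly over policies, with the correct order in $\epsilon$. No minorization assumption is used.

4. **Load-independent iteration complexity.** NPG with a constant step size reaches $(1+\delta)$ times the optimal cost in a number of iterations independent of $\epsilon$. The comparison is with all schedulers, and critic errors are allowed.

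### 1.1 Related Work

The reduction of NPG to prediction with expert advice is due to Even-Dar, Kakade and Mansour [3]. It was extended to countable state spaces in [1] and by Grosof, Maguluri and Srikant [2], with constants that depend on the load. Wang, Zhang and Ying [6] prove convergence of a zeroth-order method to stationary points under a hard threshold. Recent linear rates for finite average-cost MDPs depend on ratios of stationary distributions [7]. Discounted bounds [8] grow with the horizon, which is of order $\epsilon^{-2}$ here. We know of no earlier iteration bound for policy optimization in these networks that stays bounded as $\epsilon\to0$. Discounted critics for average-cost queueing control are used in [9].

The closest precedent for rare control is due to Banerjee, Budhiraja and Estevez [10]. In their parallel-queue model, an $O(\epsilon)$ fraction of jobs joins the shortest queue, the rest are routed at random, and the performance approaches that of join-the-shortest-queue. The target policy there is explicit, whereas ours is not. Ata, Harrison and Si [11] approximate singular Brownian control by bounded-drift control and conjecture that little is lost. Proposition 4.2 is a quantitative analogue for discrete switched networks under average cost.

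Our proofs borrow several ideas. Emulating a fractional system by decomposing the service owed to it is due to Shah, Walton and Zhong [12]. Multiplying a concave distance by a Lyapunov function follows Eberle, Guillin and Zimmer [13]. The exponential drift argument is Hajek's [14]. The proof of Theorem 3.3 adapts the drift method of [15, 16, 17], and the heavy-traffic cost of MaxWeight itself is known from that work.

## 2 Model and Preliminaries

There are $n$ queues and a set of schedules $\mathcal A\subseteq\{0,1\}^n$ that is closed under replacing ones by zeros. The queues evolve as
$$q_{t+1}=(q_t+a_t-s_t)^+ .$$
The schedule $s_t\in\mathcal A$ is chosen before $a_t$ is seen. The arrivals $a_{t,i}$ are independent Bernoulli$(\nu_i)$ variables. The cost is $c(q)=\|q\|_1$, and $\|\cdot\|$ denotes the Euclidean norm. Average costs are limits superior, taken from the empty state. We write $J^*$ for their infimum over **all** nonanticipating schedulers.

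The capacity region is $\mathcal C=\operatorname{conv}\mathcal A$. At a point $\mu\in\mathcal C$, the tangent cone $\mathcal T$ is the convex cone generated by $\mathcal A-\mu$. The normal cone is $\mathcal N=\{\xi:\langle\xi,d\rangle\le0\text{ for all }d\in\mathcal T\}$.

**Assumption 2.1.** There are $\mu\in\mathcal C$, $r\in(0,\frac12]$ and $\epsilon>0$ such that:

1. $r\le\nu_i\le1-r$ and $\epsilon_i:=\mu_i-\nu_i\in[r\epsilon,\epsilon]$ for every $i$.
2. $\mu+d\in\mathcal C$ whenever $d\in\mathcal T$ and $\|d\|_\infty\le r$.
3. There is a nonzero $\xi\in\mathcal N\cap[0,1]^n$ such that, for every $i$, either $\xi_i\ge r$ or $e_i\in\mathcal T$.

We call the queues in $I=\{i:\xi_i\ge r\}$ *critical*. Note that $\xi_i=0$ for $i\notin I$.

Throughout, $K$ denotes a positive quantity bounded by $(n/r)^{C_0}$ for an absolute constant $C_0$. It may change from line to line. **It never depends on $\epsilon$, $L$, the number of iterations or the policy.** We assume
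$$3\le L\le \frac{r^3}{4n^2\epsilon},\tag{1}$$
which holds for any fixed $L\ge3$ in sufficiently heavy traffic.

### 2.1 Guarded MDPs

In a *guarded MDP*, the learner proposes an action $b\in\mathcal A$. It is executed with probability $p(q)$, where $p(q)\|q\|\le L$. Otherwise the fallback chooses the schedule. We compare two cases.

- **MaxWeight-guarded.** The fallback maximizes $\langle q,s\rangle$, and $p$ is arbitrary subject to the bound above. This covers hard thresholds and the construction in [1].
- **Static-guarded.** The fallback is an independent copy of a fixed random schedule $S$ with $\mathbb ES=\mu$, and
$$p(q)=\frac{L}{\rho(q)},\qquad \rho(q)=\sqrt{\|q\|^2+\epsilon^{-2}}.$$

The latter probability is at most $\min\{1,L/\|q\|\}$. Since the learner can imitate the fallback, every static-guarded policy can also be realized with the static fallback and the exact threshold of [1].

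Let $P_b$ and $P_\pi$ be the guarded kernels under action $b$ and stationary policy $\pi$, and let $J_\pi$ be the average cost. For $\gamma<1$, put $V^\gamma_\pi=\sum_t\gamma^tP_\pi^tc$. For $\gamma=1$, let $V^1_\pi$ be a solution of Poisson's equation
$$J_\pi+V^1_\pi=c+P_\pi V^1_\pi$$
with at most quadratic growth. In the static-guarded MDP it exists and is unique up to a constant (Appendix A.2). In both cases, set $Q^\gamma_\pi(q,b)=c(q)+\gamma P_bV^\gamma_\pi(q)$.

### 2.2 Natural Policy Gradient Algorithm

> **Algorithm 1: NPG on the static-guarded MDP**
>
> **Require:** $T$, $\eta>0$, $\gamma\le1$. Let $\pi_1$ be uniform.
>
> **For** $k=1,\dots,T$: obtain an estimate $\widehat Q_k$ of $Q^\gamma_{\pi_k}$ and set
> $$\pi_{k+1}(b|q)\propto\pi_k(b|q)\exp\big(-\eta\widehat Q_k(q,b)\big).$$

Let $\operatorname{sp}$ denote the maximum minus the minimum over actions.

**Assumption 2.2.** For some $\beta\in[0,1]$, we have $\operatorname{sp}\big(\widehat Q_k(q,\cdot)-Q^\gamma_{\pi_k}(q,\cdot)\big)\le\beta/\epsilon$ for all $k$ and $q$.

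## 3 Main Results and Discussion

### 3.1 Main Results

Assumption 2.1 and (1) are in force throughout. Let
$$\Lambda=\sqrt{(\log L)^3/L}.$$

**Theorem 3.1.** *Under Assumption 2.2, Algorithm 1 satisfies the following.*

*(a) If $\gamma=1$ and $\eta=\epsilon/\sqrt T$, then*
$$\frac1T\sum_{k=1}^TJ_{\pi_k}\le\Big(1+K\Lambda+K\beta+\frac{e^{KL^2}}{\sqrt T}\Big)J^*.$$
*In particular, the static-guarded MDP has $\inf_\pi J_\pi\le(1+K\Lambda)J^*$.*

*(b) If $\gamma=1-\epsilon^2L^{-3}$, $\eta=\epsilon L^{-13}$, $T=\lceil L^{14}\rceil$ and $\beta\le1/L$, then*
$$J_{\pi_T}\le(1+K\Lambda)J^*.$$

Given $\delta\in(0,1)$, we can make $K\Lambda\le\delta$ with $L$ polynomial in $n$, $1/r$ and $1/\delta$. Part (b) then gives a $(1+\delta)$-optimal policy for the average cost in polynomially many iterations. The same $T$ works for every $\epsilon\le r^3/(4n^2L)$.

The analytical basis is the following bound.

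**Theorem 3.2.** *In the static-guarded MDP, for all $\pi$, $q$ and $i$,*
$$|V^\gamma_\pi(q+e_i)-V^\gamma_\pi(q)|\le\frac{G\rho(q)}{\epsilon},\qquad \operatorname{sp}Q^\gamma_\pi(q,\cdot)\le\frac{2nLG}{\epsilon}.$$
*Here $G=e^{KL^2}$ if $\gamma=1$, and $G=KL^2\epsilon^2/(1-\gamma)$ if $1-\epsilon^2\le\gamma<1$.*

For $\gamma=1$ and $\|q\|\ge1/\epsilon$, the static policy itself attains the order $\rho(q)/\epsilon$ in some coordinate (Lemma A.2).

The MaxWeight fallback behaves differently. Let $\Pi$ be the orthogonal projection onto the span of $\mathcal N$, and let $\Sigma$ be the covariance matrix of the arrivals.

**Theorem 3.3.** *Let $\nu=\mu-\epsilon\mathbf 1$. There is a constant $C=C(\mathcal A,\mu,r)$ such that every stationary policy of every MaxWeight-guarded MDP satisfies*
$$J_\pi\ge\frac{\operatorname{tr}(\Pi\Sigma)}{2\epsilon}-C\big(L+\epsilon^{-1/2}\big).$$
*The cost of MaxWeight itself is within $C\epsilon^{-1/2}$ of $\operatorname{tr}(\Pi\Sigma)/(2\epsilon)$.*

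Section 4 outlines the proofs, and Appendix A gives them in full.

### 3.2 Discussion on Assumptions

**Networks covered.** Let $\mu\in(0,1)^n$ be any boundary point of $\mathcal C$, and let $\nu=(1-\epsilon)\mu$ or $\nu=\mu-\epsilon\mathbf 1$. Assumption 2.1 then holds for all small $\epsilon$, with $r$ independent of $\epsilon$. Item 2 holds because $\mathcal C$ is a polytope. For item 3, take $\xi$ in the relative interior of $\mathcal N$. For an $m\times m$ input-queued switch with uniform traffic, $n=m^2$ and we may take $r=1/(2m)$, so $K$ is polynomial in $m$.

**Knowledge of the arrival rates.** Unlike MaxWeight, the static fallback needs $\nu$ to accuracy of order $\epsilon$. Such an estimate is available with high probability from $\widetilde O(\epsilon^{-2})$ slots of arrivals, under any policy.

**Step size and critic error.** Differences between actions in the guarded MDP carry a factor $p(q)$. A constant $\eta$ is therefore a step size proportional to $1/\rho(q)$ on the unguarded one-step lookahead. For the same reason, if $\widehat Q_k$ is the lookahead of an estimate of $V^\gamma_{\pi_k}$, Assumption 2.2 allows an error of $\beta\rho(q)/(2nL\epsilon)$ in the increments of that estimate. As in [1], the tolerance grows with the state.

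**Limitations.** We bound the number of iterations, not the cost of evaluating or storing a policy. We have not optimized the exponents and do not claim that the rate $\Lambda$ is sharp. We do not know whether the factor $e^{KL^2}$ in Theorem 3.1(a) can be made polynomial.

## 4 Proof Outline and Key Insights

**Step 1 (From Weighted Averaging to a Bellman Inequality).** We use the following standard bound.

**Theorem 4.1** ([18, Theorem 2.2], rescaled). *If every loss vector has span at most $M$, exponential weights with uniform initialization and step size $\eta$ has regret at most $\log|\mathcal A|/\eta+\eta TM^2/8$ against every action.*

Suppose that $\operatorname{sp}Q^\gamma_\pi(q,\cdot)\le M$ for all $q$ and $\pi$. Let $\bar V$ and $\bar J$ be the averages of $V^\gamma_{\pi_k}$ and $J_{\pi_k}$ over $k\le T$. Apply Theorem 4.1 at each state to the losses $\widehat Q_k(q,\cdot)$, and use Assumption 2.2 and $\log|\mathcal A|\le n$. For all $q$ and $b$, this gives
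$$\bar J\,\mathbb I(\gamma=1)+\bar V(q)\le c(q)+\gamma P_b\bar V(q)+\mathrm{err},\tag{2}$$
where
$$\mathrm{err}=\frac n{\eta T}+\frac\eta8\Big(M+\frac\beta\epsilon\Big)^2+\frac\beta\epsilon.$$
Since (2) holds for every action, it can be summed along any controller, including one with memory.

**Step 2 (Value Function Increments).** Under the static fallback, two copies of the network can share a schedule except when the learner acts. Their distance then behaves like a random walk with drift $O(L\epsilon)$, whatever the policy. This gives Theorem 3.2. Hence $M$ has order $1/\epsilon$, the same order as $J^*$, and the load cancels from the relative error.

**Step 3 (A Near-Optimal Guarded Controller).** It remains to show that rare control is enough.

**Proposition 4.2.** *Let $H=\lceil L/\epsilon^2\rceil$ and $V_{\rm st}(q)=\sum_iq_i(q_i+1)/(2\epsilon_i)$. There is $J'\le J^*+K\Lambda/\epsilon$ such that, from every initial state $q$, some nonanticipating controller of the static-guarded MDP satisfies*
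$$\mathbb E\sum_{t<N}c(q_t)\le2V_{\rm st}(q)+(N+H)J'\qquad\text{for all }N.$$

The controller simulates an optimal system with fractional service. It repays the service owed to that system gradually, over a window of $\widetilde\Theta(1/(L\epsilon^2))$ slots. The real queues then follow a moving average of the simulated ones. Since the cost is linear, averaging does not increase it, and the main loss is the noise accumulated within one window.

**Step 4 (Combining the Steps).** Summing (2) along this controller gives Theorem 3.1.

Step 3 fails for MaxWeight, which pushes the state toward $\mathcal N$ at a rate of order one. It erases the learner's rare moves, except those that waste capacity. The static fallback exerts no such force, so the learner's moves accumulate.

## 5 Example: A Three Queue System

### 5.1 Setting

Consider a $2\times2$ switch with one queue removed. The maximal schedules are $\{1,3\}$ and $\{2\}$. Let $\mu_i=\frac12$ and $\nu_i=\frac12-\epsilon$. Then $\Pi$ has rank two, so $\operatorname{tr}(\Pi\Sigma)\to\frac12$.

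### 5.2 An Upper Bound on the Optimal Cost

Serve $\{2\}$ when $q_2>0$ and $\min(q_1,q_3)=0$, and serve $\{1,3\}$ otherwise. From the empty state, this keeps $\min(q_1,q_3)\le1$.

For $j\in\{1,3\}$, a nonempty queue in $\{j,2\}$ is served whenever there is one. By induction, $q_j+q_2\le X_j+1$, where $X_j$ starts at zero and is updated to $(X_j+a_j+a_2-1)^+$. Hence $c(q)\le\max(X_1,X_3)+2$.

In steady state, $\mathbb P(X_j\ge k)=\varrho^k$ with $\varrho=\big(\frac{1-2\epsilon}{1+2\epsilon}\big)^2$. Both $X_j$ are increasing functions of independent arrivals, so Harris's inequality gives $\mathbb P(\min(X_1,X_3)\ge k)\ge\varrho^{2k}$. Therefore
$$J^*\le2+\sum_{k\ge1}(2\varrho^k-\varrho^{2k})=\frac3{16\epsilon}+O(1).$$

### 5.3 Key Takeaways

For fixed $L$ and $\epsilon\to0$, Theorems 3.1 and 3.3 and Lemma A.2 give the following values of $\epsilon J$.

| Fallback | Fallback alone | Best guarded policy |
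|---|---|---|
| MaxWeight | $1/4$ | $1/4$ |
| Static | $3/4$ | at most $\frac3{16}(1+K\Lambda)$ |

- The MaxWeight fallback costs a factor of at least $4/3$ for every fixed $L$.
- The static policy is three times worse than MaxWeight, yet it is the better fallback once $L$ is large.

## A Appendix

We write $\Delta F$ for the one-step increment of $F$, and $\mathbb E\Delta F$ for its mean given the past. We repeatedly use the following comparison principle. If $F,\phi\ge0$ and $\mathbb E\Delta F\le-\phi+C$, then the long-run average of $\mathbb E\phi$ is at most $C$. So is the mean of $\phi$ under any stationary distribution. The first claim follows by telescoping, and the second by truncating $\phi$.

### A.1 Preliminary Bounds

**Lemma A.1.** *In either guarded MDP and under any action,*
$$\mathbb E\Delta\|q\|^2\le-2r\epsilon\|q\|_1+3nL.\tag{3}$$
*Under any controller, the long-run average of $\mathbb E\rho(q_t)^2$ is at most $KL^2/\epsilon^2$. The same bound holds for stationary means.*

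*Proof.* Both fallbacks have expected weight $\langle q,s\rangle$ at least $\langle q,\mu\rangle$. Hence
$$\mathbb E\Delta\|q\|^2\le2\langle q,\nu-\mu\rangle+2p(q)\langle q,\mu\rangle+n,$$
which gives (3). By concavity of the square root and $\|q\|_1\ge\rho-1/\epsilon$, we get $\mathbb E\Delta\rho\le-r\epsilon+2nL/\rho$. Since $|\Delta\rho|\le\sqrt n\le\rho$, Taylor's formula gives
$$\mathbb E\Delta\rho^3\le-3r\epsilon\rho^2+12nL\rho\le-r\epsilon\rho^2+KL^2/\epsilon.\qquad\square$$

Let $P_{\rm st}$ be the kernel of the static policy, which always uses $S$. The learner realizes it by proposing a copy of $S$. Let $J_{\rm st}=\sum_i\nu_i(1-\mu_i)/\epsilon_i$.

**Lemma A.2.**

*(a) $c+P_{\rm st}V_{\rm st}=V_{\rm st}+J_{\rm st}$.*

*(b) Run the static policy from $q$ for $j$ slots, and then until $c(q_t)\le2J_{\rm st}$. The expected total cost is at most $2V_{\rm st}(q)+2jJ_{\rm st}$.*

*(c) $r^3/(8\epsilon)\le J^*\le J_{\rm st}\le n/(r\epsilon)$.*

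*Proof.* Under the static policy, queue $i$ is a birth–death chain. It moves up with probability $\nu_i(1-\mu_i)$ and, if nonempty, down with probability $\nu_i(1-\mu_i)+\epsilon_i$. Substitution gives (a), and hence the upper bounds in (c).

By (a), the expected sum of $c-J_{\rm st}$ up to any bounded stopping time is at most $V_{\rm st}(q)$. After the first $j$ slots we have $J_{\rm st}\le c/2$ until we stop. This proves (b).

For the lower bound, let $\chi=\langle\xi,a-\mu\rangle$. Under any scheduler, $c(q_t)\ge\langle\xi,q_t\rangle$, and the latter dominates the recursion $X\mapsto(X+\chi)^+$. Let $Y=(X+\chi)^-\le n$. In steady state, $\mathbb EY=|\mathbb E\chi|$ and $2|\mathbb E\chi|\,\mathbb EX=\mathbb E\chi^2-\mathbb EY^2$. Since $\operatorname{Var}\chi\ge|I|r^3/2$ and $|\mathbb E\chi|\le|I|\epsilon$, we get $\mathbb EX\ge r^3/(4\epsilon)-n/2$. Now use (1). $\square$

### A.2 Proof of Step 2

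Fix a stationary policy $\pi$ of the static-guarded MDP. Couple two copies, at states $q$ and $q'$, as follows:

- They share one static schedule $S$ and one uniform variable $X\in[0,1]$.
- Each copy executes an action drawn from $\pi$ if $X$ is below its own value of $p$, and executes $S$ otherwise.
- Arrivals are shared in coordinates where $q_i=q_i'$ and are independent elsewhere.

Let $\tau$ be the meeting time, after which the copies move together.

**Lemma A.3.** *For every initial pair, $\mathbb E\tau$ is finite and grows at most linearly in $\|q\|+\|q'\|$. If $q'=q+e_i$, then*
$$\mathbb E\tau\le e^{KL^2}\rho(q),\qquad \mathbb E\sum_{t<\tau}\gamma^t\le\frac{KL\epsilon}{1-\gamma}\quad\text{for }1-\epsilon^2\le\gamma<1.$$

*Proof.* Suppose that $D=\|q-q'\|_1\ge1$. Since $p\le L\epsilon$ and the positive part is 1-Lipschitz, the next distance is at most
$$\widetilde D=D+\zeta+n\,\mathbb I(X<L\epsilon),\qquad\zeta=\sum_i\operatorname{sgn}(q_i-q_i')(a_i-a_i').$$
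The variable $\zeta$ is symmetric and independent of $X$, with $|\zeta|\le n$ and $\mathbb E\zeta^2\ge r$.

Set $\theta=4nL\epsilon/r\le1/(4n)$, $\kappa=r\theta^2/8$ and $\psi(x)=1-e^{-\theta x}$. Then
$$\mathbb Ee^{-\theta(\widetilde D-D)}\ge(1+r\theta^2/2)(1-r\theta^2/4)\ge1+\kappa.$$
Consequently
$$\mathbb E\psi(\widetilde D)-\psi(D)\le-\kappa e^{-\theta D},\qquad|\psi(\widetilde D)-\psi(D)|\le3n\theta e^{-\theta D}.\tag{4}$$

*Discounted bound.* Since $\gamma\kappa\ge\epsilon^2\ge1-\gamma$,
$$\gamma\,\mathbb E\psi(\widetilde D)-\psi(D)\le-(1-\gamma)\psi(D)-\gamma\kappa(1-\psi(D))\le-(1-\gamma).$$
As $\psi$ is increasing, telescoping gives $(1-\gamma)\mathbb E\sum_{t<\tau}\gamma^t\le\psi(1)\le\theta$.

*Undiscounted bound.* Let $R=(\|q\|^2+\|q'\|^2+\epsilon^{-2})^{1/2}$, so that $|\Delta R|\le\sqrt{2n}$. By (3),
$$\mathbb E\Delta R\le-r\epsilon+\frac{4nL}R\le-\frac{r\epsilon}2+4nL\epsilon\,\mathbb I\Big(R<\frac{8nL}{r\epsilon}\Big).$$
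On the event in the indicator, $\theta D\le\theta\sqrt{2n}R\le KL^2$. The indicator is therefore at most $e^{KL^2}e^{-\theta D}$.

Consider $\Phi=\psi(D)(R+A)$ for a constant $A>0$. Its increment is at most
$$\big(\psi(\widetilde D)-\psi(D)\big)(R+A)+\psi(D)\Delta R+\big(\psi(\widetilde D)-\psi(D)\big)\Delta R.$$
By (4),
$$\mathbb E\Delta\Phi\le-\frac{r\epsilon}2\psi(D)-e^{-\theta D}\big(\kappa A-4nL\epsilon e^{KL^2}-5n^2\theta\big).$$
Choose $A$ so that the last bracket equals $r\epsilon/2$. After enlarging $K$, we have $A\le e^{KL^2}/\epsilon$. Then $\mathbb E\Delta\Phi\le-r\epsilon/2$ before time $\tau$, and so
$$\mathbb E\tau\le\frac{2\psi(D)(R+A)}{r\epsilon}.$$
The remaining claims follow from $\psi\le1$, $\psi(1)\le\theta$ and $\rho\ge1/\epsilon$. $\square$

**Proof of Theorem 3.2.** Let $V^\gamma_{\rm st}$ be the value function of the static policy, with $V^1_{\rm st}=V_{\rm st}$. We have
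$$0\le V^\gamma_{\rm st}(q+e_i)-V^\gamma_{\rm st}(q)\le(q_i+1)/\epsilon_i.\tag{5}$$
For $\gamma=1$ this is explicit. For $\gamma<1$, use common arrivals and schedules. The copies differ by one job until queue $i$ of the larger copy empties, which takes expected time $(q_i+1)/\epsilon_i$.

Let $g=(P_\pi-P_{\rm st})V^\gamma_{\rm st}$. By (5),
$$|g(q)|\le p(q)\sum_i\frac{q_i+1}{\epsilon_i}\le\frac{KL}\epsilon.$$
For $\gamma<1$, the resolvent identity gives $V^\gamma_\pi=V^\gamma_{\rm st}+U$ with $U=\sum_t\gamma^{t+1}P_\pi^tg$.

For $\gamma=1$, the chain is irreducible, because the fallback can move $q$ to each lattice neighbor. By Lemma A.1 it has a stationary distribution $d_\pi$ with finite second moments. By Lemma A.3, $P^t_\pi g\to\mathbb E_{d_\pi}g$ pointwise, and
$$U(q)=\sum_{t\ge0}\big(P^t_\pi g(q)-P^t_\pi g(0)\big)$$
converges absolutely and grows at most linearly. It satisfies $U-P_\pi U=g-\mathbb E_{d_\pi}g$. Thus $V_{\rm st}+U$ solves Poisson's equation with the constant $J_{\rm st}+\mathbb E_{d_\pi}g$. Integrating against $d_\pi$ identifies this constant as $J_\pi$. The solution is unique up to a constant, since integrable harmonic functions of an irreducible positive recurrent chain are constant.

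In both cases,
$$|U(q+e_i)-U(q)|\le2\|g\|_\infty\,\mathbb E\sum_{t<\tau}\gamma^t.$$
Lemma A.3, (5) and $\epsilon\rho\ge1$ now give the increment bound.

Finally, two actions lead to different states with probability at most $L/\rho(q)$. Those states are joined by at most $n$ unit steps, along which $\rho\le2\rho(q)$. This gives the span bound. $\square$

### A.3 Proof of Step 3

#### A.3.1 A Fractional System with Light Tails

**Lemma A.4.** *Let $z_0\ge0$ with $\|z_0\|_1\le2J_{\rm st}$. There is a process $z_{t+1}=z_t+a_t-u_t\ge0$, in which $u_t$ is a function of $(z_t,a_t)$ and $u_t-\mu\in\mathcal T$, such that for all $H\ge1$ and $x\ge1$,*
$$\mathbb E\sum_{t<H}\|z_t\|_1\le HJ^*+\frac K{\epsilon^3},\qquad\mathbb P\Big(\max_{t\le H}\|z_t\|_\infty>\frac{Kx}\epsilon\Big)\le(3+6\epsilon^2H)e^{-x}.$$

*Proof.* For $i\notin I$, set $u_{t,i}=z_{t,i}+a_{t,i}$, so these queues are empty from time 1. On the critical queues, use the dynamics $z\mapsto(z+a-v)^+$, with a control $v\in\mathcal C$ chosen before $a$. The service actually used is $\min(v,z+a)$, which lies in $\mathcal C$ when extended by zeros. Since $e_i\in\mathcal T$ for $i\notin I$, we have $u_t-\mu\in\mathcal T$. From now on, $z\in\mathbb R_+^I$.

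*A convex relative value function.* Let $F_\gamma$ be the optimal discounted cost of this system. Value iteration shows that it is convex and nondecreasing. Every scheduler of the original network is feasible here, so $\limsup_{\gamma\uparrow1}(1-\gamma)F_\gamma(0)\le J^*$.

Put $h_\gamma=F_\gamma-F_\gamma(0)\ge0$ and $R_0=n/(r\epsilon)$. Let $h_{\max}$ be the maximum of $h_\gamma$ on $\{\|z\|_1\le R_0\}$. Outside this set, the control $v=\mu$ gives $\mathbb E\Delta\|z\|^2\le-r\epsilon\|z\|_1$. Using that control until the set is reached yields
$$h_\gamma(z)\le\|z\|^2/(r\epsilon)+h_{\max}.$$
Convexity gives $h_\gamma(z)\le\frac12h_\gamma(2z)$. Hence $h_{\max}\le2R_0^2/(r\epsilon)+h_{\max}/2$, and so
$$0\le h_\gamma(z)\le K\rho(z)^2/\epsilon.\tag{6}$$
Compare the slope at $z$ with the chord from $z$ to $z+\rho(z)e_i$, and change one coordinate at a time. This gives
$$|h_\gamma(z')-h_\gamma(z)|\le K\rho(z)\|z'-z\|_\infty/\epsilon\qquad\text{when }\|z'-z\|_\infty\le1.\tag{7}$$

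By the Arzelà–Ascoli theorem, we may pass to the limit in the Bellman equation along a sequence $\gamma\uparrow1$. We obtain $\widehat J\le J^*$ and a function $h$ satisfying (6), (7) and
$$\widehat J+h(z)=\|z\|_1+\min_{v\in\mathcal C}\mathbb Eh\big((z+a-v)^+\big).\tag{8}$$
Use a minimizing control. Summing (8) and applying (6) proves the cost bound.

*A lower bound on $h$.* Summing (8) also gives $h(z)\ge\sum_{t<N}(\mathbb E_z\|z_t\|_1-\widehat J)$ for every $N$. Moreover,
$$\mathbb E_z\|z_t\|_1\ge\mathbb E_z\langle\xi,z_t\rangle\ge r\|z\|_1-n\epsilon t.$$
If $r\|z\|_1\ge4J_{\rm st}$, the terms with $t\le r\|z\|_1/(4n\epsilon)$ show that $h(z)\ge r^2\|z\|_1^2/(8n\epsilon)$. Therefore $f=(\epsilon h+\epsilon^{-2})^{1/2}$ satisfies $\rho/K\le f\le K\rho$ everywhere.

*Tails.* By (8) and concavity, $\mathbb E\Delta f\le\epsilon(\widehat J-\|z\|_1)/(2f)$. Together with (7), this gives a number $k\in[1,K]$ such that

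- $|\Delta f|\le k$ and $\mathbb E\Delta f\le k\epsilon$ everywhere;
- $\mathbb E\Delta f\le-\epsilon/k$ wherever $f>k/\epsilon$;
- $f(z_0)\le k/\epsilon$.

Let $\vartheta=\epsilon/k^3$, and use $e^y\le1+y+y^2$ for $|y|\le1$. The drift of $e^{\vartheta f}$ is nonpositive where $f>k/\epsilon$, and at most $6\epsilon^2$ elsewhere. Thus $e^{\vartheta f(z_t)}+6\epsilon^2(H-t)$ is a nonnegative supermartingale for $t\le H$, and it starts below $3+6\epsilon^2H$. The maximal inequality gives the tail bound. $\square$

#### A.3.2 Tracking the Fractional System

**Proof of Proposition 4.2.** Write $\ell=\log L$. By Lemma A.4 with $x=2\ell$, there is $Z$ with $2n/(r\epsilon)\le Z\le K\ell/\epsilon$ such that
$$\mathbb P\big(\max_{t\le H}\|z_t\|_\infty>Z\big)\le15/L.\tag{9}$$
Define the window and the tolerance
$$w=\Big\lceil\frac{8\sqrt nZ^2}{rL}\Big\rceil,\qquad\sigma=\epsilon w+n+1+10\sqrt{w\ell}.$$
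By (1), we have $2\le1/(L\epsilon^2)\le w\le K\ell^2/(L\epsilon^2)$ and $\sigma\le K\Lambda/\epsilon$. If $\sigma>Z$, then $J_{\rm st}\le K\Lambda/\epsilon$, and the static policy proves the proposition by Lemma A.2(a). So assume $\sigma\le Z$.

The controller first runs the static policy until $c(q)\le2J_{\rm st}$, at expected cost at most $2V_{\rm st}(q)$. It then operates in episodes. We describe one episode, with its starting time relabeled as 0.

*Bookkeeping.* Run the process of Lemma A.4 from $z_0=q_0$ on the real arrivals. Define the service debt, a moving average and the tracking error by
$$d_t=\sum_{k<t}(u_k-s_k),\qquad\bar z_{t+1}=\bar z_t+\frac{z_t-\bar z_t}w,\qquad m_t=z_t+d_t-\bar z_t,$$
with $\bar z_0=z_0$. Let $\tau$ be the first time at which $t=H$, $\|z_t\|_\infty>Z$ or $\|m_t\|_\infty>\sigma$.

The unreflected queue is $q_0+\sum_{k<t}(a_k-s_k)=\bar z_t+m_t$. Before $\tau$, its coordinates are at least $-\sigma$. The one-dimensional reflection formula therefore gives, for $t<\tau$,
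$$q_{t,i}\le\bar z_{t,i}+2\sigma\le3Z.\tag{10}$$
For such $t$ we also have $\|d_t\|_\infty\le2Z$ and $\rho(q_t)\le4\sqrt nZ$. By the choice of $w$,
$$\|d_t\|_\infty\le rw\,p(q_t).\tag{11}$$

*Actions before $\tau$.* We maintain the invariant $d_t\in\mathcal T$, which holds at $t=0$. Write $p=p(q_t)$. By (11) and Assumption 2.1, $\mu+d_t/(wp)\in\mathcal C$. Carathéodory's theorem gives schedules $b^0,\dots,b^n$ and a probability vector $y$ with
$$d_t=\sum_{j=0}^nwp\,y_j\,(b^j-\mu).\tag{12}$$
The controller draws $j$ from $y$. It proposes $b^j$ if $wp\,y_j\ge1$, and a fresh copy of $S$ otherwise.

If such a $b^j$ is executed, then $d_t-(s_t-\mu)\in\mathcal T$ by (12). Otherwise $s_t$ lies in the support of $S$. In that case $\mathbb E(S-\mu)=0$ expresses $\mu-s_t$ as a nonnegative combination of generators of $\mathcal T$, so the same conclusion holds. Adding $u_t-\mu\in\mathcal T$ shows that $d_{t+1}\in\mathcal T$.

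*The tracking error.* By (12), the conditional mean of $s_t$ is within $(n+1)/w$ of $\mu+d_t/w$ in each coordinate. Put $\omega=1-1/w$. For $t<\tau$,
$$m_{t+1}=m_t+a_t-s_t-\frac{z_t-\bar z_t}w=\omega m_t+\varphi_t+\zeta_t,\qquad\|\varphi_t\|_\infty\le\epsilon+\frac{n+1}w.$$
Here $\zeta_t$ is $a_t-s_t$ minus its conditional mean, which is defined for all $t$. Let $\widetilde m_t=\sum_{k<t}\omega^{t-1-k}\zeta_k$. Since $m_0=0$, we get $\|m_t-\widetilde m_t\|_\infty\le\epsilon w+n+1$ for $t\le\tau$.

For an integer $j\ge1$, the process $\omega^{jw-t}\widetilde m_{t,i}$, $t\le jw$, is a martingale. The squared conditional ranges of its increments sum to at most $4w$. By the maximal Azuma–Hoeffding inequality, its absolute value ever exceeds $\sqrt{6w\ell}$ with probability at most $2L^{-3}$. On the block $(j-1)w\le t\le jw$ we have $\omega^{jw-t}\ge1/4$, and $4\sqrt6<10$. A union bound over blocks and coordinates, together with (9), gives
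$$\mathbb P(\tau<H)\le\frac{15}L+\frac{2n\lceil H/w\rceil}{L^3}\le\frac KL.\tag{13}$$

*Cost of an episode.* From time $\tau$, run the static policy until $t\ge H$ and $c(q_t)\le2J_{\rm st}$. This ends the episode.

The recursion for $\bar z$ gives $\sum_{t<H}\bar z_t\le\sum_{t<H}z_t+wz_0$. By (10) and Lemma A.4, the expected cost before $\tau$ is at most
$$HJ^*+K\epsilon^{-3}+2wJ_{\rm st}+2n\sigma H.$$
By Lemma A.2(b), (10) and (13), the remaining expected cost is at most
$$2\mathbb EV_{\rm st}(q_\tau)+2HJ_{\rm st}\,\mathbb P(\tau<H)\le\frac{K\ell^2}{\epsilon^3}+\frac{KH}{L\epsilon}.$$
Since $H\ge L/\epsilon^2$ and $\ell^2/L\le\Lambda$, the total is at most $HJ'$ with $J'=J^*+K\Lambda/\epsilon$.

This bound holds conditionally on the past at the start of each episode. Episodes last at least $H$ slots, so at most $\lceil N/H\rceil$ of them begin before time $N$. Summing their costs proves the proposition. $\square$

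### A.4 Proof of Main Theorem (Step 4)

By Theorem 3.2, inequality (2) holds with $M=2nLG/\epsilon$. By Lemma A.2(c), $1/\epsilon\le KJ^*$, so it suffices to prove the corresponding additive bounds.

**Part (a).** Sum (2) along the controller of Proposition 4.2, starting from the empty state:
$$N(\bar J-\mathrm{err})\le(N+H)J'+\mathbb E\bar V(q_N)-\bar V(0).$$
The function $\bar V$ grows at most quadratically. By Lemma A.1, $\mathbb E\bar V(q_N)$ is bounded along a subsequence. Hence $\bar J\le J'+\mathrm{err}$. With $\eta=\epsilon/\sqrt T$, we have $\mathrm{err}\le(e^{KL^2}/\sqrt T+\beta)/\epsilon$, which proves the bound. Taking $\beta=0$ and $T\to\infty$ gives the claim about $\inf_\pi J_\pi$.

**Part (b).** Let $\alpha=1-\gamma=\epsilon^2L^{-3}$. Then $M\le KL^6/\epsilon$, so $\mathrm{err}\le K/(L\epsilon)$. Iterate (2) along the controller started at $q$. The remainder vanishes because $\bar V$ grows at most linearly. Summation by parts and Proposition 4.2 give
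$$\alpha\bar V(q)\le J'+\alpha\big(2V_{\rm st}(q)+HJ'\big)+\mathrm{err}.\tag{14}$$

We next pass to the last iterate. At a given state, let $x$ be the total variation distance between $\pi_{k+1}$ and $\pi_k$. The update minimizes $\eta\langle\widehat Q_k,\pi\rangle+\mathrm{KL}(\pi\|\pi_k)$. Pinsker's inequality and Assumption 2.2 therefore give
$$\langle Q^\gamma_{\pi_k},\pi_{k+1}-\pi_k\rangle\le-\frac{2x^2}\eta+\frac{\beta x}\epsilon\le\frac{\eta\beta^2}{8\epsilon^2}.$$
Iterating this under $\pi_{k+1}$ yields $\alpha V^\gamma_{\pi_{k+1}}\le\alpha V^\gamma_{\pi_k}+\eta\beta^2/(8\epsilon^2)$ at every state. Hence
$$\alpha V^\gamma_{\pi_T}\le\alpha\bar V+\frac{T\eta\beta^2}{8\epsilon^2}\le\alpha\bar V+\frac1{L\epsilon}.$$

Integrate against $d_{\pi_T}$. The left side becomes $J_{\pi_T}$. By Lemma A.1, $\mathbb E_{d_{\pi_T}}V_{\rm st}\le KL^2/\epsilon^3$. Also $HJ'\le KL/\epsilon^3$. Thus (14) gives
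$$J_{\pi_T}\le J'+\frac K{L\epsilon}\le J^*+\frac{K\Lambda}\epsilon.\qquad\square$$

### A.5 Proof of Theorem 3.3

Here $C$ and $O(\cdot)$ depend only on $(\mathcal A,\mu,r)$. By Lemma A.1, the time-averaged laws of $q_t$ have bounded second moments. Hence $J_\pi$ is the mean cost under some stationary distribution with finite second moments, and we work under that distribution.

Write the next state as $q'=q+a-s+v$. The unused service $v\in\{0,1\}^n$ satisfies $\langle q',v\rangle=0$. Since $\mathcal A$ is closed downward and $\mu>0$, we have $-e_i\in\mathcal T$ for all $i$, and thus $\mathcal N\subseteq\mathbb R_+^n$.

*The state stays near $\mathcal N$.* Let $q=q_{\mathcal N}+q_{\mathcal T}$ be the orthogonal decomposition along the two polar cones. Let $W=\|q_{\mathcal T}\|$, the distance from $q$ to $\mathcal N$. The function $\|q_{\mathcal N}\|^2$ is convex, with gradient $2q_{\mathcal N}\ge0$. Therefore
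$$\Delta W^2=\Delta\|q\|^2-\Delta\|q_{\mathcal N}\|^2\le2\langle q_{\mathcal T},a-s\rangle+n.$$
If $W>0$, then $\mu+rq_{\mathcal T}/W\in\mathcal C$. So a MaxWeight schedule $s^*$ satisfies
$$\langle q_{\mathcal T},s^*-\mu\rangle\ge\langle q,s^*-\mu\rangle\ge rW.$$
Using $pW\le p\|q\|\le L$ and (1), we obtain
$$\mathbb E\Delta W^2\le2W\big(\epsilon\sqrt n-r+p(r+\sqrt n)\big)+n\le-rW+CL.$$
Thus $\mathbb E\Delta W\le-r/4$ when $W\ge W_0$, for some $W_0=O(L)$. Let $Y=(W-W_0)^+$. Since $|\Delta W|\le\sqrt n$,
$$\mathbb E\Delta Y^3\le-\tfrac{3r}4Y^2+3n(Y+\sqrt n).$$
The comparison principle gives $\mathbb EY^2\le C$.

*Capacity is rarely wasted.* Fix $\xi^*$ in the relative interior of $\mathcal N$. For $d\in\mathcal T$, we have $\langle\xi^*,d\rangle\le0$, with equality only if $\Pi d=0$. Stationarity gives
$$\mathbb E\langle\xi^*,\mu-s\rangle+\mathbb E\langle\xi^*,v\rangle=\epsilon\langle\xi^*,\mathbf 1\rangle.$$
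The vectors $s-\mu$ and $-v$ lie in $\mathcal T$ and take finitely many values. Hence the event $\mathcal E=\{\Pi(\mu-s)\ne0\text{ or }\Pi v\ne0\}$ has probability $O(\epsilon)$. By Cauchy–Schwarz,
$$\mathbb E\big[(W+1)\mathbb I_{\mathcal E}\big]\le(W_0+1)\mathbb P(\mathcal E)+\sqrt{\mathbb EY^2\,\mathbb P(\mathcal E)}=O(L\epsilon+\sqrt\epsilon).\tag{15}$$

*The cost.* Take expected squared norms in $\Pi(q'-v)=\Pi(q+a-s)$ and use stationarity:
$$2\epsilon\,\mathbb E\langle\Pi q,\mathbf 1\rangle=\mathbb E\|\Pi(a-s)\|^2+2\mathbb E\langle\Pi q,\mu-s\rangle+2\mathbb E\langle\Pi q',v\rangle-\mathbb E\|\Pi v\|^2.$$
Both $\|q-\Pi q\|$ and $\|\Pi q-q_{\mathcal N}\|$ are at most $W$. We estimate each term.

- The left side equals $2\epsilon J_\pi+O(L\epsilon)$, because $\mathbb EW=O(L)$.
- The first term on the right equals $\operatorname{tr}(\Pi\Sigma)+\mathbb E\|\Pi(\nu-s)\|^2=\operatorname{tr}(\Pi\Sigma)+O(\epsilon)$. The last term is $O(\epsilon)$.
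- The quantity $\langle\Pi q',v\rangle=\langle\Pi q'-q',v\rangle$ vanishes off $\mathcal E$ and is $O(W+1)$ on it.
- The quantity $\langle\Pi q,\mu-s\rangle$ vanishes off $\mathcal E$. It is at least $-\sqrt nW$, because $\langle q_{\mathcal N},\mu-s\rangle\ge0$.

With (15), these estimates give $2\epsilon J_\pi\ge\operatorname{tr}(\Pi\Sigma)-O(L\epsilon+\sqrt\epsilon)$.

For MaxWeight itself, take $p=0$ and $L=3$. Then $\langle q,\mu-s\rangle\le0$, so also $\langle\Pi q,\mu-s\rangle\le\sqrt nW$. This gives the matching upper bound. $\square$
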